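\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Creg}{C_{\mathrm{reg}}}

\title{\textbf{A Short Proof of Second-Order Sample Complexity Guarantees
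for a Stochastic Augmented Lagrangian Framework}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorem of Bollapragada and Kumar for
nonconvex optimization with expectation constraints over a closed convex set. The theorem
says that their augmented Lagrangian framework, given a suitable subproblem solver, finds
an $(\epsilon,\delta)$-accurate second-order stationary point with
$\tO(\epsilon^{-5}+\epsilon^{-4}\delta^{-5})$ samples, in expectation or with prescribed
probability. We obtain all the smoothness and noise estimates from the Lipschitz
continuity of one quadratic map, and both forms of the theorem from one inequality that
holds along every run. No hypothesis is added, and the probabilistic conclusion is
slightly stronger. Their iteration bound and their bounds for three particular solvers
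follow from the same argument.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\cX}\ f(x):=\EE_\xi[F(x,\xi)]
 \qquad\text{s.t.}\qquad c(x):=\EE_\zeta[C(x,\zeta)]=0,
\end{equation}
where $\cX\subseteq\RR^d$ is closed and convex, and $f:\RR^d\to\RR$ and
$c:\RR^d\to\RR^m$ are twice continuously differentiable. Neither function needs to be
convex, and an algorithm sees them only through samples of $F$, $C$ and their derivatives.

Bollapragada and Kumar \cite{BK} introduced an inexact augmented Lagrangian framework,
MESCAL, that computes approximate second-order stationary points of \eqref{eq:problem}.
Their central result \cite[Theorem 3.8]{BK} turns a work bound for the subproblem solver
into a sample complexity bound for the whole method. Its proof rests on their iteration
complexity theorem and nine lemmas. It estimates four constants of the subproblem one at
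a time, and it follows the optimality gap and the work separately in expectation and in
probability.

We prove the theorem from its hypotheses, using a short proof of the iteration bound and
one lemma. Two observations make this possible. First, the exact and sampled derivatives
of the constraint terms are all values of one quadratic map, scaled by the penalty
parameter, so one estimate gives all four constants. Second, the total work is bounded
along every run by an affine function of the gradient residuals that the solver leaves
behind. Probability is then needed only in the last step.

\subsection{Notation and Preliminary Definitions}

The tolerances $\epsilon,\delta\in(0,1)$ are called $\epsilon^{(g)},\epsilon^{(H)}$ in
\cite{BK}. Vectors carry the Euclidean norm and matrices the spectral norm. A tuple of
such blocks, for instance $\nabla^2c=(\nabla^2c^{(1)},\dots,\nabla^2c^{(m)})$, is measured
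by its largest block. The Jacobian $\nabla c(x)$ is $m\times d$.

We write $a\lesssim b$ if $a\le Mb$ for a deterministic constant $M$. This constant may
depend on $m$, on the constants in the hypotheses, and on the fixed parameters
$\alpha_0,\beta,\Lambda,p$ introduced below, but not on $\epsilon$, $\delta$ or an
iteration index. The statement $a=\tO(b)$ means $a\lesssim b\log^s(e+b)$ for a fixed $s$.
Inequalities between random variables hold almost surely, and the random variables
averaged in a hypothesis are understood to have expectations.

Let $T_\cX(x)$ be the tangent cone of $\cX$ at $x$, and put
\[
 |v|_x:=\|\operatorname{proj}_{T_\cX(x)}(-v)\|.
\]
Because $T_\cX(x)$ is a closed convex cone, $v\mapsto|v|_x$ is positively homogeneous and
$1$-Lipschitz. With the convention $\sup\emptyset=-\infty$, the first- and second-order
errors of a pair $(x,\lambda)\in\cX\times\RR^m$ are
\begin{align*}
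 e_1(x,\lambda)&:=|\nabla f(x)+\nabla c(x)^\top\lambda|_x,\\
 e_2(x,\lambda)&:=\sup\Big\{-u^\top\Big(\nabla^2f(x)+\sum_{j=1}^m\lambda^{(j)}
 \nabla^2c^{(j)}(x)\Big)u\ :\ u\in T_\cX(x),\ \nabla c(x)u=0,\ \|u\|=1\Big\}.
\end{align*}
The following definitions restate \cite[Definitions 1.1--1.3]{BK}.

\begin{definition}
A pair $(x,\lambda)$ is \emph{$(\epsilon,\delta)$-stationary} if
\[
 e_1(x,\lambda)\le\epsilon,\qquad \|c(x)\|\le\epsilon,\qquad e_2(x,\lambda)\le\delta .
\]
A random pair is $(\epsilon,\delta)$-stationary \emph{in expectation} if these
inequalities hold for the expectations of the left-hand sides.
\end{definition}

\begin{definition}
The \emph{sample complexity} $\cW$ of a run counts its evaluations of $\nabla F$,
$C^{(j)}$ and $\nabla C^{(j)}$, together with its products of $\nabla^2F$ or
$\nabla^2C^{(j)}$ with a vector.
\end{definition}

\subsection{Contributions}

The algorithm and the rates belong to \cite{BK}. This paper adds the following.
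\begin{enumerate}
\item We give self-contained proofs of the iteration bound \cite[Theorem 2.1]{BK} and of
the main theorem \cite[Theorem 3.8]{BK}, for general $\cX$ and under both inexactness
conditions (Theorems \ref{thm:iter} and \ref{thm:main}). Table \ref{tab:compare} lists
what is replaced.
\item In the probabilistic case, \cite{BK} shows that accuracy and the work bound each
hold with probability at least $p$. Our proof uses a single event, and so shows that they
hold \emph{together} with probability at least $p$.
\item We recover the bounds of \cite[Theorems 4.2, 4.4, 4.6]{BK} by substitution
(Corollary \ref{cor:solvers}). We also point out that for $\cX=\RR^d$, the setting of those
three theorems, the standing assumptions force $c\equiv0$ (Proposition \ref{prop:deg}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{The two proofs of the sample complexity theorem.}\label{tab:compare}
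\medskip
\begin{tabular}{p{0.22\textwidth}p{0.37\textwidth}p{0.31\textwidth}}
\toprule
\textbf{Step} & \textbf{In \cite{BK}} & \textbf{Here}\\
\midrule
Smoothness and noise & Five lemmas (3.1--3.5) & One quadratic map (Lemma \ref{lem:const})\\
Initial optimality gap & Deterministic, expected and probabilistic estimates (Lemma 3.6)
 & One pathwise estimate, \eqref{eq:gap}\\
Total work & Lemma 3.7, geometric sums and two cases & One pathwise estimate, \eqref{eq:work}\\
Choice of $p_k$ & Asymptotic expansion (Lemma A.2) & Bernoulli's inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review}

The method of multipliers is due to Hestenes \cite{Hestenes} and Powell \cite{Powell}.
Two later lines of work bear on this paper.

\paragraph{Nonconvex Constrained Optimization.}
Sahin et al.\ \cite{Sahin} analyze a deterministic method with growing penalties and
damped dual steps, and use a regularity condition to pass from stationarity to
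feasibility. Li et al.\ \cite{Li} carry this approach over to expectation constraints and
prove a first-order bound of $\cO(\epsilon^{-5})$. We keep two ideas from these papers and
from \cite{BK}. One is the feasibility estimate \eqref{eq:feas}; our proof of
Theorem \ref{thm:iter} is a condensed form of their argument. The other is that a nearly
feasible warm start has a bounded optimality gap, which \cite{BK} traces to
\cite[Lemma 5]{Li}. Further first-order results for expectation constraints appear in
\cite{AW,Cui,CGR}, and second-order results for a stochastic objective with deterministic
constraints appear in \cite{Shi}. We know of no proof of \cite[Theorem 3.8]{BK} besides
the original.

\paragraph{Stochastic Second-Order Solvers.}
Allen-Zhu \cite{AZ}, Fang et al.\ \cite{Fang} and Arjevani et al.\ \cite{Arj} combine
variance reduction with negative curvature steps for unconstrained problems. The solver
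hypothesis of \cite{BK} is modeled on the lower bounds in \cite{Arj}. The proof of the main
theorem uses no result from these papers.

\subsection{Paper Organization}

Section \ref{sec:framework} recalls the framework and bounds the number of iterations.
Section \ref{sec:sample} proves the main theorem. Section \ref{sec:solvers} treats the
three particular solvers, and Section \ref{sec:final} concludes.

\section{Algorithmic Framework}\label{sec:framework}

Iteration $k$ of MESCAL works with the augmented Lagrangian
\[
 \cL_k(x):=f(x)+\lambda_k^\top c(x)+\tfrac{\alpha_k}{2}\|c(x)\|^2
\]
and produces a point $x_k\in\cX$. The gradient and curvature \emph{residuals} of this
point are
\[
 g_k:=|\nabla\cL_k(x_k)|_{x_k},\qquad
 h_k:=\sup\{-u^\top\nabla^2\cL_k(x_k)u:\ u\in T_\cX(x_k),\ \|u\|=1\}.
\]
Let $\cF_k$ be the $\sigma$-algebra of everything that happens before iteration $k$.

\begin{algo}[MESCAL \cite{BK}]\label{alg}
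Fix $x_{-1}\in\cX$, $\lambda_0\in\RR^m$, $\alpha_0>0$, $\beta>1$, tolerances
$\epsilon_k,\delta_k>0$, sample sizes $n_k\ge1$, a summable sequence $\gamma_k>0$, and one
of the two options below. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $\alpha_k=\alpha_0\beta^k$.
\item Run a solver on $\min_{\cX}\cL_k$ from $x_{k-1}$. Its output $x_k$ must satisfy
\begin{align*}
 &\textbf{Option I:}&&\EE[g_k\mid\cF_k]\le\epsilon_k
   \quad\text{and}\quad\EE[h_k\mid\cF_k]\le\delta_k;\\
 &\textbf{Option II:}&&\PP(E_k\mid\cF_k)\ge p_k,
   \quad\text{where }E_k:=\{g_k\le\epsilon_k,\ h_k\le\delta_k\}.
\end{align*}
\item Let $\bar c_k$ be the average of $n_k$ independent samples of $C(x_k,\zeta)$. Set
$\lambda_{k+1}=\lambda_k+\min\{\alpha_k,\gamma_k/\|\bar c_k\|\}\,\bar c_k$, with a zero step
if $\bar c_k=0$.
\end{enumerate}
A run stopped at iteration $K$ returns $x_K$ and
$\tilde\lambda_K:=\lambda_K+\alpha_Kc(x_K)$.
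\end{algo}

The next two assumptions are \cite[Assumptions 2.1 and 2.2]{BK}.

\begin{assumption}\label{as:bounded}
On $\cX$, the norms of $f,\nabla f,c,\nabla c,\nabla^2c$ are bounded by constants
$\kappa_f,\kappa_{\nabla f},\kappa_c,\kappa_{\nabla c},\kappa_{\nabla^2c}$, respectively.
\end{assumption}

\begin{assumption}\label{as:reg}
For some $\Creg>0$ and all $x\in\cX$, we have $\Creg\|c(x)\|\le|\nabla c(x)^\top c(x)|_x$.
\end{assumption}

The $k$th dual step has length at most $\gamma_k$, so
$\|\lambda_k\|\le\Lambda:=\|\lambda_0\|+\sum_i\gamma_i$ for all $k$. Put
\[
 A:=\kappa_{\nabla f}+\kappa_{\nabla c}\Lambda,\qquad
 K^*:=\max\Big\{0,\Big\lceil\log_\beta\frac{1+A}{\Creg\alpha_0\epsilon}\Big\rceil\Big\}.
\]
Thus $K^*$ is the first index $k\ge0$ with $\Creg\alpha_k\ge(1+A)/\epsilon$, and
$\alpha_{K^*}\lesssim1/\epsilon$.

\begin{theorem}[Iteration complexity]\label{thm:iter}
Let Assumptions \ref{as:bounded} and \ref{as:reg} hold, let $\epsilon_k\le\epsilon$ and
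$\delta_k\le\delta$ for all $k$, and let $K\ge K^*$. Then $(x_K,\tilde\lambda_K)$ is
$(\epsilon,\delta)$-stationary
\begin{enumerate}
\item[(i)] in expectation, under Option I;
\item[(ii)] on the event $E_K$, hence with probability at least $p_K$, under Option II.
\end{enumerate}
\end{theorem}

\begin{proof}
The vectors $\nabla\cL_k$ and $\alpha_k\nabla c^\top c$ differ by
$\nabla f+\nabla c^\top\lambda_k$, which has norm at most $A$. Hence, for every $k\ge0$,
Assumption \ref{as:reg} gives
\begin{equation}\label{eq:feas}
 \Creg\,\alpha_k\|c(x_k)\|\le|\alpha_k\nabla c(x_k)^\top c(x_k)|_{x_k}\le g_k+A .
\end{equation}
At the point $x_K$ we have
\[
 \nabla\cL_K=\nabla f+\nabla c^\top\tilde\lambda_K,\qquad
 \nabla^2\cL_K=\nabla^2f+\sum_j\tilde\lambda_K^{(j)}\nabla^2c^{(j)}
 +\alpha_K\nabla c^\top\nabla c,
\]
and the last term vanishes on the null space of $\nabla c$. These identities,
\eqref{eq:feas} and $K\ge K^*$ yield
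\[
 e_1(x_K,\tilde\lambda_K)=g_K,\qquad
 \|c(x_K)\|\le\epsilon\,\frac{g_K+A}{1+A},\qquad
 e_2(x_K,\tilde\lambda_K)\le h_K .
\]
Since $\epsilon<1$, taking expectations proves (i), and restricting to $E_K$ proves (ii).
\end{proof}

\section{Sample Complexity}\label{sec:sample}

The solver accesses $\cL_k$ through the following estimators of its gradient and Hessian,
in which $\xi,\zeta,\zeta'$ are independent and $\zeta'$ is a copy of $\zeta$:
\begin{align*}
 G_k(x)&:=\nabla F(x,\xi)+\nabla C(x,\zeta)^\top\big(\lambda_k+\alpha_kC(x,\zeta')\big),\\
 H_k(x)&:=\nabla^2F(x,\xi)
 +\sum_j\big(\lambda_k^{(j)}+\alpha_kC^{(j)}(x,\zeta')\big)\nabla^2C^{(j)}(x,\zeta)
 +\alpha_k\nabla C(x,\zeta)^\top\nabla C(x,\zeta').
\end{align*}
We collect \cite[Assumptions 3.1--3.3]{BK} in one statement.

\begin{assumption}\label{as:oracle}
For almost every $\xi$ and $\zeta$, with deterministic constants, the maps
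$\nabla F,\nabla^2F,\nabla C,\nabla^2C$ are Lipschitz on $\cX$, and the difference between
$(\nabla F,\nabla^2F,C,\nabla C,\nabla^2C)$ and $(\nabla f,\nabla^2f,c,\nabla c,\nabla^2c)$
is bounded on $\cX$.
\end{assumption}

\begin{lemma}\label{lem:const}
Under Assumptions \ref{as:bounded} and \ref{as:oracle}, for all $k\ge0$ and $x,y\in\cX$,
\[
 \|(G_k,H_k)(x)-(G_k,H_k)(y)\|\lesssim\alpha_k\|x-y\|,\qquad
 \|(G_k,H_k)(x)-(\nabla\cL_k,\nabla^2\cL_k)(x)\|\lesssim\alpha_k .
\]
\end{lemma}

\begin{proof}
Let $z=(c,\nabla c,\nabla^2c)$, and let $Z,Z'$ be the triple $(C,\nabla C,\nabla^2C)$
sampled at $\zeta,\zeta'$. By the formulas above,
\begin{align*}
 (G_k,H_k)&=(\nabla F,\nabla^2F)+\alpha_k\,P(\lambda_k/\alpha_k,\,Z,\,Z'),\\
 (\nabla\cL_k,\nabla^2\cL_k)&=(\nabla f,\nabla^2f)+\alpha_k\,P(\lambda_k/\alpha_k,\,z,\,z),
\end{align*}
where $P$ is the quadratic map
\[
 P\big(\mu,(v,J,S),(v',J',S')\big):=
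 \Big(J^\top(\mu+v'),\ \sum_j(\mu+v')^{(j)}S^{(j)}+J^\top J'\Big).
\]
By the two assumptions and $\|\lambda_k/\alpha_k\|\le\Lambda/\alpha_0$, all these arguments
of $P$ lie in a fixed ball. On that ball $P$ is Lipschitz, with a constant that depends
only on the radius and $m$.

Replacing $x$ by $y$ changes $(\nabla F,\nabla^2F,Z,Z')$ by $\lesssim\|x-y\|$. For the block
$C$ this holds because $\nabla C$ is bounded and $\cX$ is convex, and for the other blocks
it is assumed. Replacing the same tuple by $(\nabla f,\nabla^2f,z,z)$ changes it by
$\lesssim1$, again by assumption. Both claims follow, since $1+\alpha_k\lesssim\alpha_k$.
\end{proof}

Let $L_k^{(g)},L_k^{(H)}$ be Lipschitz constants of $G_k,H_k$, and let
$\sigma_k^{(g)},\sigma_k^{(H)}$ be uniform bounds on their errors. We allow any valid choice
with
\begin{equation}\label{eq:const}
 L_k^{(g)},\ L_k^{(H)},\ \sigma_k^{(g)},\ \sigma_k^{(H)}\ \lesssim\ \alpha_k .
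\end{equation}
By Lemma \ref{lem:const}, this includes the smallest valid constants. It also includes
upper estimates that are affine in $\alpha_k$, as used in \cite{BK}. Finally, let
$\Delta_k:=\cL_k(x_{k-1})-\inf_\cX\cL_k$ be the initial optimality gap of subproblem $k$,
and let $W_k$ count the solver's evaluations of $G_k$ and products with $H_k$.

\begin{assumption}\label{as:solver}
The solver satisfies the chosen option of Algorithm \ref{alg}, and for a fixed $r\ge0$,
\begin{equation}\label{eq:solver}
 W_k\lesssim(1+B_k)\log^r\frac{e+B_k}{1-p_k},\qquad
 B_k:=\Delta_k\bigg(\frac{\sigma_k^{(g)}\sigma_k^{(H)}}{\epsilon_k^3}
 +\frac{\big(\sigma_k^{(H)}L_k^{(H)}\big)^2}{\delta_k^5}\bigg).
\end{equation}
Under Option I we read $p_k$ as $0$.
\end{assumption}

\begin{remark}
The solver hypothesis \cite[Assumption 3.4]{BK} implies Assumption \ref{as:solver}. There,
the first fraction in $B_k$ is replaced by its minimum with two other terms. The work is
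then assumed to be $\tO(B_k)$ under Option I and $\cO(B_k\log^r\frac1{1-p_k})$ under
Option II.
\end{remark}

We can now prove the main theorem.

\begin{theorem}[Sample complexity]\label{thm:main}
Let Assumptions \ref{as:bounded}, \ref{as:reg}, \ref{as:oracle} and \ref{as:solver} hold.
Run Algorithm \ref{alg} with $\epsilon_k=\epsilon$, $\delta_k=\delta$ and
$n_k\lesssim\epsilon^{-2}$, stop at iteration $K\ge K^*$, and put
$Q:=\alpha_K^2\epsilon^{-3}+\alpha_K^4\delta^{-5}$.
\begin{enumerate}
\item[(i)] Under Option I, the pair $(x_K,\tilde\lambda_K)$ is
$(\epsilon,\delta)$-stationary in expectation, and $\EE[\cW]=\tO(Q)$.
\item[(ii)] Under Option II with $K\ge1$ and $p_k=p^{1/K}$, where $p\in(0,1)$, there is an
event of probability at least $p$ on which $(x_K,\tilde\lambda_K)$ is
$(\epsilon,\delta)$-stationary and $\cW=\tO(Q)$.
\end{enumerate}
For $K=K^*$, and more generally for $K=K^*+\cO(1)$, both bounds are
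\[
 \tO\big(\epsilon^{-5}+\epsilon^{-4}\delta^{-5}\big).
\]
\end{theorem}

\begin{proof}
\emph{The gaps.} The function $f+\lambda_k^\top c$ is bounded in absolute value by
$\kappa_f+\Lambda\kappa_c$, and the penalty term is nonnegative. Therefore
\begin{equation}\label{eq:gap}
 \Delta_k\le2(\kappa_f+\Lambda\kappa_c)+\tfrac{\kappa_c}{2}\,\alpha_k\|c(x_{k-1})\| .
\end{equation}
In particular $\Delta_k\lesssim\alpha_k$, so $\Delta_0,\Delta_1\lesssim1$. For $k\ge2$, write
$\alpha_k=\beta\alpha_{k-1}$ and apply \eqref{eq:feas} to get $\Delta_k\lesssim1+g_{k-1}$.
Thus
\begin{equation}\label{eq:gapsum}
 \sum_{k=0}^K(1+\Delta_k)\lesssim K+1+\sum_{k=1}^{K-1}g_k .
\end{equation}

\emph{The work.} Put $\ell:=\log(e+Q)$. From $Q\ge\alpha_0^2\beta^{2K}\epsilon^{-3}$ we get
$K+1\lesssim\ell$, $\alpha_K\lesssim Q$ and $n_k\lesssim Q$. For $k\le K$, \eqref{eq:const}
gives $B_k\lesssim\Delta_kQ\lesssim Q^2$. In case (ii), Bernoulli's inequality gives
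$1-p^{1/K}\ge(1-p)/K$. So in both cases the logarithm in \eqref{eq:solver} is
$\lesssim\ell$, and $W_k\lesssim(1+\Delta_k)Q\ell^r$. Iteration $k$ makes
$\lesssim W_k+n_k$ of the evaluations counted by $\cW$. Summing over $k$ and using
\eqref{eq:gapsum},
\begin{equation}\label{eq:work}
 \cW\lesssim Q\,\ell^{\,r}\Big(K+1+\sum_{k=1}^{K-1}g_k\Big).
\end{equation}

\emph{The two options.} Under Option I we have $\EE[g_k]\le1$, so \eqref{eq:work} gives
$\EE[\cW]\lesssim Q\ell^{r+1}$. Stationarity is Theorem \ref{thm:iter}(i).

Under Option II, let $E:=E_1\cap\dots\cap E_K$. Since $E_1,\dots,E_{k-1}\in\cF_k$,
conditioning successively on $\cF_K,\dots,\cF_1$ gives
\begin{equation}\label{eq:prob}
 \PP(E)\ge p_1\cdots p_K,
\end{equation}
and this product equals $p$. On $E$ we have $g_1,\dots,g_K\le1$, so \eqref{eq:work} gives
$\cW\lesssim Q\ell^{r+1}$. Stationarity on $E$ is Theorem \ref{thm:iter}(ii).

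The last assertion holds because $\alpha_K\lesssim1/\epsilon$ when $K=K^*+\cO(1)$.
\end{proof}

\begin{remark}
Two points about the statement deserve comment.
\begin{itemize}
\item Part (i) of \cite[Theorem 3.8]{BK} is worded for all $K\ge K^*$, with a bound that
does not involve $K$. Such a bound cannot be uniform in $K$, since $\cW\ge K+1$. The proof
in \cite{BK} uses $\beta^K=\cO(1/\epsilon)$, which is the range $K=K^*+\cO(1)$.
Theorem \ref{thm:main} covers this range and gives a bound for every larger $K$ as well.
\item Here, as in \cite{BK}, the solver is part of the hypothesis, and its existence does
not follow from the other assumptions. Take $\cX=[-1,1]^2$, $c(x)=x^{(1)}$ and
$f(x)=-(x^{(2)})^2$, without noise. Assumptions \ref{as:bounded}, \ref{as:reg} and
\ref{as:oracle} hold with $\Creg=1$. Every tangent cone contains $(0,1)$ or $(0,-1)$, so
$e_2\equiv2$ and no pair is $(\epsilon,\delta)$-stationary.
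\end{itemize}
\end{remark}

\section{Existing Primal Solvers}\label{sec:solvers}

For $\cX=\RR^d$, \cite{BK} uses three published solvers, each of which satisfies Option II
with a fixed probability $p$ for tolerances in its admissible range. Table \ref{tab:solvers}
gives their work bounds. These are the bounds quoted in \cite[Section 4]{BK}, simplified
for the case where the four constants in \eqref{eq:const} lie between a fixed positive
number and $L$. We do not reprove them. They serve as the hypothesis of the next corollary,
which applies to any solver with such a bound. In this section constants may also depend
on $d$.

\begin{table}[ht]
\centering
\caption{Work on a subproblem with gap $\Delta$, up to a fixed power of
$\log(e+\frac{L+\Delta}{\epsilon\delta})$, and the resulting rate $R$.}\label{tab:solvers}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
\textbf{Solver} & $p$ & \textbf{Work} & $R$\\
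\midrule
SG-HV-NC \cite{Arj} & $5/8$ &
 $\Delta\big(\frac{L^2}{\epsilon^3}+\frac{L^3}{\epsilon^2\delta^2}+\frac{L^4}{\delta^5}\big)$ &
 $\epsilon^{-5}\delta^{-2}+\epsilon^{-4}\delta^{-5}$\\
Natasha2 \cite{AZ} & $2/3$ &
 $\frac{L^4}{\epsilon^2}+\Delta\big(\frac{L^3}{\epsilon^3\delta}
 +\frac{L^3}{\epsilon\delta^3}+\frac{L^4}{\delta^5}\big)$ &
 $\epsilon^{-6}\delta^{-1}+\epsilon^{-4}\delta^{-5}$\\
SPIDER \cite{Fang} & $1/2$ &
 $\frac{L^2}{\epsilon^2}+\Delta\big(\frac{L^2}{\epsilon^3}+\frac{L^3}{\epsilon^2\delta^2}
 +\frac{L^3}{\epsilon\delta^3}+\frac{L^4}{\delta^5}\big)$ &
 $\epsilon^{-5}\delta^{-2}+\epsilon^{-4}\delta^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:solvers}
Let Assumptions \ref{as:bounded}, \ref{as:reg} and \ref{as:oracle} hold, with
$\epsilon_k\le\epsilon$, $\delta_k\le\delta$, $n_k\lesssim\epsilon^{-2}$ and
$K^*\le K\le K^*+\cO(1)$. Suppose that the solver satisfies Option II with $p_k=p$, and that
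$W_k$ obeys a row of Table \ref{tab:solvers} with $\Delta=\Delta_k$ and with $L$ the largest
constant in \eqref{eq:const}. Then $(x_K,\tilde\lambda_K)$ is $(\epsilon,\delta)$-stationary
with probability at least $p$, and
\begin{enumerate}
\item[(i)] $\cW=\tO(R/\epsilon)$ almost surely;
\item[(ii)] $\cW=\tO(R)$ with probability at least $p^K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Stationarity is Theorem \ref{thm:iter}(ii). For $k\le K$, \eqref{eq:const} and
\eqref{eq:gap} give $L,\Delta_k\lesssim1/\epsilon$. Substituting the bound on $L$ in the
table, and both bounds in the logarithm, we obtain
\begin{equation}\label{eq:work2}
 \cW\le\tO(R)\sum_{k=0}^K(1+\Delta_k).
\end{equation}
Since $K+1\lesssim\log(e/\epsilon)$, part (i) follows from $\Delta_k\lesssim1/\epsilon$.
Part (ii) follows from \eqref{eq:gapsum} and \eqref{eq:prob}, neither of which uses the work
bound \eqref{eq:solver}.
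\end{proof}

These are the bounds of \cite[Theorems 4.2, 4.4, 4.6]{BK}. The corollary holds for every
$\cX$. For $\cX=\RR^d$, a standard perturbation argument in the style of Ekeland
\cite{Ekeland} shows that the assumptions leave no actual constraint. None of the preceding
proofs relies on this fact.

\begin{proposition}\label{prop:deg}
If $\cX=\RR^d$, then Assumptions \ref{as:bounded} and \ref{as:reg} imply $c\equiv0$. In this
case the bound $\cW=\tO(R)$ of Corollary \ref{cor:solvers} holds almost surely.
\end{proposition}

\begin{proof}
Suppose that $c(w)\ne0$. As $c$ is bounded, the function
\[
 \psi(x):=\|c(x)\|-\tfrac12\Creg\sqrt{1+\|x-w\|^2}
\]
attains its maximum at some point $y$. From $\psi(y)\ge\psi(w)$ we get
$\|c(y)\|\ge\|c(w)\|>0$, so $\psi$ is differentiable at $y$. There the first term has
gradient $\nabla c(y)^\top c(y)/\|c(y)\|$, whose norm is at least $\Creg$ by
Assumption \ref{as:reg}. The gradient of the second term has norm at most $\Creg/2$. This
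contradicts $\nabla\psi(y)=0$. Hence $c\equiv0$, so $\cL_k=f$ and $\Delta_k\le2\kappa_f$.
Now apply \eqref{eq:work2}.
\end{proof}

\section{Final Remarks}\label{sec:final}

The sample complexity of MESCAL comes from two estimates. The constants of subproblem $k$
are $\cO(\alpha_k)$, and its initial gap is $\cO(1+g_{k-1})$. Both hold along every run,
which is why the two inexactness conditions share one analysis. Unlike \cite{BK}, we do not
compute explicit formulas for the four constants. The theorem does not need them, although
they can help in setting the parameters of a solver.

Section \ref{sec:solvers} leaves a question open. The assumptions admit nontrivial
constraints on sets such as boxes, while the three solvers are analyzed on $\RR^d$. To apply
those solvers to a nontrivial constraint, one would have to impose boundedness and
regularity only on a region and prove that the iterates stay in it.

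\end{document}
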